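# Many-User Multiple Access with Random User Activity: Converse Bounds and Error Exponents for Large Payloads

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Gaussian multiple access channel in which the number of users is proportional to the code length and each user is active independently with a fixed probability. The probabilities of missed detection, false alarm, and active user error must decay exponentially in the user payload, with three prescribed positive exponents. In the limit of many users followed by a large payload, we determine the minimum energy-per-bit over all codes at low spectral efficiency, and the exact spectral efficiency up to which this minimum can be maintained.

Under an explicit condition on the exponents, we obtain the entire tradeoff between energy-per-bit and spectral efficiency. It is attained by spatially coupled Gaussian codebooks with approximate message passing (AMP) decoding. The condition holds whenever missed detections need not be rarer than active user errors. When it fails, these codebooks are strictly suboptimal at low spectral efficiency, and the minimum is attained by superimposing a pilot. Our bounds then meet outside one bounded interval of spectral efficiencies, on which they differ by less than 1.8 dB.

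The converse uses changes of measure driven by the causal estimate of the transmitted codeword. It also shows that Forney's erasure and undetected-error exponents are optimal at every positive rate below capacity on the Gaussian channel with no bandwidth constraint.

## 1 Introduction

Consider the Gaussian multiple access channel (GMAC)

$$
\mathbf y=\sum_{\ell=1}^{L}\mathbf c_\ell+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N_n\Big(\mathbf 0,\tfrac{N_0}{2}\mathbf I\Big).
$$

Each of the $L$ users is active with probability $\alpha\in(0,1)$, independently of the others. A silent user has $\mathbf c_\ell=\mathbf 0$. An active user picks one of the $M=2^k$ codewords in its own codebook uniformly at random, and every codeword has squared norm at most $E_bk$. In the many-user regime [2], $L$ and $n$ grow with the user density $\mu=L/n$ and the payload $k$ fixed.

The receiver can miss an active user (MD), declare a silent user active (FA), or detect an active user but decode the wrong message (AUE). Liu, Pascual Cobo and Venkataramanan [1] gave achievability bounds on the three error probabilities. Their curves of user density against $E_b/N_0$ are nearly vertical at low density, and bend once interference becomes significant.

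These bounds were not accompanied by a converse, which leaves three questions. Where does the vertical part lie for the best code? How far does it extend? Are Gaussian codebooks the right choice when the three errors have different targets? We answer these questions in the limit $k\to\infty$, for targets that decay exponentially in $k$.

### 1.1 Main Contributions

i) Theorem 1 gives the position and the height of the vertical part in closed form, for every triple of positive exponents and over all codes. Under an explicit condition on the exponents, it gives the whole curve. Otherwise there is one bounded interval of spectral efficiencies on which we determine the minimum energy only within a factor $3/2$.

ii) Theorem 2 is the main step in the converse, and applies to arbitrary signal sets of energy $O(k)$ in any dimension. It shows that a code with given decoding exponents must already reveal almost all of its message at a specific lower signal-to-noise ratio. This in turn limits how well the code can be distinguished from silence. Corollary 2 deduces the optimality of Forney's exponents without a bandwidth constraint.

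iii) Theorem 3 is the achievability bound. It uses the spatially coupled scheme of [1, 4], with a pilot component and a hard-decision step that controls the three errors separately. As in [1, Theorem 2], the decoding complexity is polynomial in $L$ and exponential in $k$.

### 1.2 Related Work

**Many-user bounds.** When all users are active, achievability bounds were obtained in [2–5]. The converse bounds in [2, 3] use Fano's inequality and a reduction to one user. Hsieh, Rush and Venkataramanan [4] showed that spatially coupled AMP reaches the sum capacity for large payloads, and our achievability proof rests on their state evolution theorem. Random activity was studied under other scalings in [6, 7]. The unsourced model, which has no AUE, was treated in [8].

**Erasure decoding.** A receiver can avoid an AUE by declaring a doubtful user silent. The tradeoff between MD and AUE therefore contains Forney's tradeoff between erasures and undetected errors [9]. Viterbi [10] found the exact exponents for orthogonal signals. He extended them to optimal signal sets under the hypothesis that one signal set is asymptotically optimal for the whole family of decision rules. Exact exponents for random codes are given in [11]. To our knowledge, an unconditional converse at all rates was not previously available for this channel.

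**Joint detection and decoding.** Exponents for the three errors with a single user were studied for discrete channels in [12, 13]. The results of [13] are exact for the random coding ensemble. Our converse concerns all codes, on the Gaussian channel.

**Proof techniques.** We use Duncan's relation between information and causal estimation [15], in the pathwise form of Venkat and Weissman [16]. Changes of measure driven by a posterior mean appear in the work of Lehec [17] and Eldan [18]. Splitting the observation into two parts, and averaging inner products to find a close pair of codewords, are adapted from the straight-line and Plotkin-type arguments in [14].

### 1.3 Performance Metrics

Let $K_{\rm a}$ be the number of active users and $\widehat K_{\rm a}$ the number declared active. Let $N_{\rm MD},N_{\rm FA},N_{\rm AUE}$ count the errors of each type. Following [1], and with $0/0=0$,

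$$
p_{\rm MD}=\mathbb E\frac{N_{\rm MD}}{K_{\rm a}},\qquad
p_{\rm FA}=\mathbb E\frac{N_{\rm FA}}{\widehat K_{\rm a}},\qquad
p_{\rm AUE}=\mathbb E\frac{N_{\rm AUE}}{K_{\rm a}}.
$$

We take $N_0=2$ and write

$$
\Lambda=\ln M,\qquad A=\frac{E_b}{N_0\ln2},\qquad S=\alpha\mu\Lambda .
$$

The energy constraint is then $\|\mathbf c\|^2\le2A\Lambda$, and $S$ is the spectral efficiency in nats per channel use.

Fix $\alpha$, $S>0$ and exponents $d,f,u>0$. We call $A$ *achievable* if, for every $k$, there is a sequence of codes with $L\to\infty$ and $L/n\to S/(\alpha\Lambda)$ that meets the energy constraint and satisfies

$$
\limsup_{L\to\infty}p_{\rm MD}\le M^{-d+o(1)},\quad
\limsup_{L\to\infty}p_{\rm FA}\le M^{-f+o(1)},\quad
\limsup_{L\to\infty}p_{\rm AUE}\le M^{-u+o(1)}. \tag{1}
$$

The infimum of the achievable values is denoted by $A^*(S)$.

**Notation.** The symbols $o(\cdot)$ and $o_P(\cdot)$ refer to $k\to\infty$, the latter in probability. We write $[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. The decision "silent" is denoted by $\emptyset$. The vector $\mathbf z$ is always standard Gaussian.

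## 2 Optimal Tradeoff and Converse Bounds

### 2.1 Minimum Energy-per-Bit

Define

$$
\rho(m)=\begin{cases}1+\sqrt m,&0\le m\le1,\\ \sqrt{2(1+m)},&m\ge1.\end{cases}
$$

The value $\rho(m)^2$ is the classical normalized energy at which orthogonal signals have error exponent $m$ [19]. The function $\rho$ is continuous and increasing, and $\rho(m)\ge1+\sqrt m$.

With $m=\min\{d,u\}$, let

$$
r_0=\frac{\rho(m)+\sqrt{\rho(m)^2+2(u-m)}}2,\qquad
r_1=1+\sqrt{\frac d{1+f}},\qquad
r_S=\sqrt{\frac{e^{2S}-1}{2S}} .
$$

Thus $r_0$ is the solution $r\ge\rho(m)$ of

$$
m+2r\,(r-\rho(m))=u. \tag{2}
$$

It is the amplitude that the message-bearing part of a codeword needs for decoding, while $r_S$ is the amplitude required by the sum capacity.

The energy needed for detection is described by

$$
F(r)=r^2+\Big(\sqrt f+\sqrt{d-(r-1)^2}\Big)^2,\qquad1\le r\le r_1 .
$$

Direct calculation gives

$$
F(r_1)=\big(\sqrt d+\sqrt{1+f}\big)^2,\qquad
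F'(r)=2-\frac{2(r-1)\sqrt f}{\sqrt{d-(r-1)^2}}\in(0,2]\quad\text{for }1\le r<r_1. \tag{3}
$$

Finally, set $\bar A(r)=\max\{r^2,F(\min\{r,r_1\})\}$.

**Theorem 1 (Minimum energy-per-bit).** *For all $\alpha\in(0,1)$ and $S,d,f,u>0$,*

$$
\max\{\bar A(r_0),\,r_S^2\}\le A^*(S)\le\bar A(\max\{r_0,r_S\}). \tag{4}
$$

*(a) If $r_0\ge r_1$, which holds in particular when $d\le u$, then for every $S$,*

$$
A^*(S)=\max\Big\{r_0^2,\ \big(\sqrt d+\sqrt{1+f}\big)^2,\ \frac{e^{2S}-1}{2S}\Big\}.
$$

*(b) If $r_0<r_1$, then $A^*(S)=F(r_0)$ when $r_S\le r_0$, and $A^*(S)>F(r_0)$ when $r_S>r_0$. Moreover, $A^*(S)=r_S^2$ when $r_S\ge\sqrt d+\sqrt{1+f}$. For $r_0<r_S<\sqrt d+\sqrt{1+f}$, the ratio of the two bounds in (4) is at most $3/2$.*

The proof is given in Section 5.

**Remarks.**

1. The vertical part of the optimal curve lies at $E_b/N_0=\bar A(r_0)\ln2$. It extends exactly up to the spectral efficiency $S_{\rm c}$ at which $r_S^2=\bar A(r_0)$ in case (a), or $r_S=r_0$ in case (b).

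2. In case (b), the vertical part ends strictly below the sum capacity, because $r_0^2<F(r_0)$. No code can make full use of the same energy for both detection and throughput at this point.

The overall metric $\max\{p_{\rm MD},p_{\rm FA}\}+p_{\rm AUE}$ used in [1] corresponds to $d=f=u$. Since $\rho(m)\le\sqrt m+\sqrt{1+m}$, part (a) gives the following.

**Corollary 1 (Total error).** *If $A>(e^{2S}-1)/(2S)$, the supremum of the achievable exponents of $\max\{p_{\rm MD},p_{\rm FA}\}+p_{\rm AUE}$ is $(A-1)^2/(4A)$.*

The converse in this special case also follows from a binary hypothesis test. The arguments below are needed when the exponents differ.

### 2.2 Converse Bounds for a Single User

A *single-user code* consists of vectors $\mathbf c_1,\dots,\mathbf c_M$ of any finite dimension, with $\|\mathbf c_w\|^2=2A\Lambda$, and a decoder $g$ with values in $[M]\cup\{\emptyset\}$. Equal energies entail no loss of generality, since we can append a coordinate that the decoder ignores. With $W$ uniform on $[M]$, let

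$$
q_{\rm MD}=\mathbb P\big(g(\mathbf c_W+\mathbf z)=\emptyset\big),\quad
q_{\rm FA}=\mathbb P\big(g(\mathbf z)\ne\emptyset\big),\quad
q_{\rm AUE}=\mathbb P\big(g(\mathbf c_W+\mathbf z)\notin\{W,\emptyset\}\big).
$$

A sequence of such codes, with $k\to\infty$, is *resolved at $T$* if $H(W\mid\sqrt T\,\mathbf c_W+\mathbf z)=o(\Lambda)$.

**Theorem 2 (Single-user converse).** *Consider a sequence of single-user codes with $A$ fixed and $q_{\rm MD}\le M^{-d+o(1)}$, and let $d,f,u>0$.*

*(a) If $q_{\rm AUE}\le M^{-u+o(1)}$, the sequence is resolved at $r^{-2}$ for every $r\in(1,r_0)$. In particular, $A\ge r_0^2$.*

*(b) If $q_{\rm FA}\le M^{-f+o(1)}$ and the sequence is resolved at $r^{-2}$ for some $r\in[1,r_1]$, then $A\ge F(r)$.*

The proof is given in Section 4. The threshold $r_0^{-2}$ in part (a) does not depend on $A$, so spare energy cannot be used to evade part (b).

Part (b) also identifies the limitation of Gaussian codebooks. Orthogonal codewords are resolved at every $T>1/A$, so they need $A\ge F(\min\{\sqrt A,r_1\})$. Since $F(r)>r^2$, this forces $A\ge F(r_1)$. Each user's Gaussian codebook in [1] becomes orthogonal as $n\to\infty$ with $k$ fixed, and so obeys the same bound. In case (b) of Theorem 1, this is strictly more than $F(r_0)$.

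**Corollary 2 (Optimality of Forney's exponents).** *Let $0<d\le u$, and regard $\emptyset$ as an erasure. Single-user codes with erasure exponent $d$ and undetected-error exponent $u$ exist if and only if*

$$
\sqrt A\ge\rho(d)\quad\text{and}\quad u\le d+2\sqrt A\,\big(\sqrt A-\rho(d)\big).
$$

*Proof.* By (2), the conditions say that $A\ge r_0^2$. Necessity is Theorem 2(a). Sufficiency is due to [9, 10], and also follows from the proof of Lemma 2 below, with $r=\sqrt A$ and with the pilot and test (T1) omitted. ∎

### 2.3 Numerical Results

Table 1 evaluates the vertical part of the curve for three choices of exponents. The entries are limits as $k\to\infty$.

| $(d,f,u)$ | Case | Minimum $E_b/N_0$ | Minimum for Gaussian codebooks | $S_{\rm c}$ in bits per channel use |
|---|---|---|---|---|
| $(0.25,\,0.25,\,0.25)$ | (a) | 2.59 dB | 2.59 dB | 1.22 |
| $(0.25,\,0.25,\,1)$ | (a) | 3.11 dB | 3.11 dB | 1.36 |
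| $(1,\,0.04,\,0.04)$ | (b) | 2.93 dB | 4.51 dB | 0.50 |

*Table 1: Position and height of the vertical part of the optimal curve.*

## 3 Asymptotic Random Coding Achievability Bound

### 3.1 Random Coding

Fix $r>\max\{r_0,r_S\}$ and $\eta>0$, and let $p=\sqrt{\bar A(r)-r^2}$. Let $\mathbf e_0,\dots,\mathbf e_M$ be the canonical basis of $\mathbb R^{M+1}$. The message vector $\mathbf x_\ell$ of user $\ell$ is zero if the user is silent. For message $w$, it is

$$
\mathbf x_\ell=\sqrt{2(1+\eta)\Lambda}\,\big(p\,\mathbf e_0+r\,\mathbf e_w\big). \tag{5}
$$

The codeword is $\mathbf G_\ell\mathbf x_\ell$, where $[\mathbf G_1,\dots,\mathbf G_L]$ is a spatially coupled Gaussian matrix as in [4, Section II-A]. Its columns have unit expected squared norm, and the users are divided into $C$ equal blocks. The ratio of the numbers of row and column blocks is denoted by $\vartheta\ge1$.

The column of $\mathbf G_\ell$ that multiplies $\mathbf e_0$ is the user's pilot. When $p=0$, these are the Gaussian codebooks of [1, 4].

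### 3.2 AMP Decoding and State Evolution

Each iteration of AMP with the Bayes-optimal denoiser produces an effective observation $\mathbf s_\ell$ of $\mathbf x_\ell$. For a random vector $\bar{\mathbf x}$ and a user density $\nu$, define the potential function

$$
\mathcal F_\nu(\psi)=I(\bar{\mathbf x};\bar{\mathbf x}+\sqrt\tau\,\mathbf z)+\frac1{2\nu}\Big[\ln\tau-\frac{\nu\psi}\tau\Big],\qquad\tau=1+\nu\psi .
$$

Let $\psi^*(\nu)$ be its largest minimizer on $[0,\mathbb E\|\bar{\mathbf x}\|^2]$. We use the following result from [4, Theorem 2 and its proof]. It is used in the same way in [1, Section 3].

**Lemma 1 (State evolution [4]).** *Let the $\mathbf x_\ell$ be i.i.d. copies of a finitely supported vector $\bar{\mathbf x}$, and fix $\mu,\epsilon>0$ and $\vartheta_0>1$. There exist a spatially coupled design with $\vartheta\le\vartheta_0$, an iteration number, and variances*

$$
\tau_1,\dots,\tau_C\le1+\vartheta\mu\,\psi^*(\vartheta\mu)+\epsilon
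$$

*with the following property. As $L\to\infty$ with $L/n\to\mu$, the empirical distribution of $(\mathbf x_\ell,\mathbf s_\ell)$ over block $j$ converges weakly, almost surely, to the law of $(\bar{\mathbf x},\bar{\mathbf x}+\sqrt{\tau_j}\,\mathbf z)$.*

**Hard-decision step.** We show below that $\tau_j\le1+\eta$ for large $k$. The decoder adds independent Gaussian noise to $\mathbf s_\ell$ to raise the variance to $1+\eta$, and divides by $\sqrt{2(1+\eta)\Lambda}$. The result $(y_0,\dots,y_M)$ is asymptotically Gaussian with covariance $\mathbf I/(2\Lambda)$, and has mean $\mathbf 0$ or $p\,\mathbf e_0+r\,\mathbf e_W$.

Let $w^*$ maximize $y_w$ over $w\in[M]$. Set $\theta=r-\rho(d)$ if $d\le u$, and $\theta=0$ otherwise. The decoder outputs $w^*$ if both tests below are passed, and $\emptyset$ otherwise:

- **(T1)** $y_0^2\ge f$, or $y_0^2+y_w^2\ge1+f$ for some $w\in[M]$.
- **(T2)** $y_{w^*}-y_w\ge\theta$ for all $w\in[M]\setminus\{w^*\}$.

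### 3.3 Asymptotic Error Analysis

**Lemma 2.** *For the Gaussian observation above and any $r\ge r_0$, this rule has $q_{\rm MD}\le M^{-d+o(1)}$, $q_{\rm FA}\le M^{-f+o(1)}$ and $q_{\rm AUE}\le M^{-u+o(1)}$.*

*Proof.* A Gaussian vector with covariance $\mathbf I/(2\Lambda)$ lies in a convex set at distance $\Delta$ from its mean with probability at most $M^{-\Delta^2}$. We use this bound throughout.

*False alarm.* For a silent user, $\mathbb P(y_0^2+y_w^2\ge x)=M^{-x}$. Hence (T1) is passed with probability at most $2M^{-f}$.

*Failure of (T1).* If an active user fails (T1), then $(y_0,y_W)$ lies in the convex set

$$
\{(a,b):a^2\le f,\ a^2+b^2\le1+f\}.
$$

If $r\ge r_1$, then $\sqrt{p^2+r^2}\ge\sqrt d+\sqrt{1+f}$, so the mean $(p,r)$ is at distance at least $\sqrt d$ from this set.

If $r<r_1$, then $p=\sqrt f+\sqrt{d-(r-1)^2}\ge r\sqrt f$. The vector

$$
(p,r)-(\sqrt f,1)=(p-r\sqrt f)\,(1,0)+(r-1)\,(\sqrt f,1)
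$$

is a nonnegative combination of the outward normals at the corner $(\sqrt f,1)$. This corner is therefore the nearest point, and its distance is $\sqrt d$. In both cases, (T1) fails with probability at most $M^{-d}$.

*Active user error.* Define $m'$ by $\rho(m')=r-\theta$. Then $m'=d$ if $d\le u$, and $m'\ge u$ otherwise. In both cases $m'+2r\theta\ge u$, by (2) and $r\ge r_0$. We claim that

$$
\operatorname{dist}^2\big((r,0),\{(a,b):b\ge\max\{a,1\}+\theta\}\big)\ge1+m'+2r\theta. \tag{6}
$$

If $m'\ge1$, the constraint $b-a\ge\theta$ alone gives the squared distance $(r+\theta)^2/2$. If $m'\le1$, then $r-\theta\le2$ and the nearest point is $(1,1+\theta)$, which gives $(r-1)^2+(1+\theta)^2$. Each value equals the right side of (6) in its range.

Fix $\zeta\in(0,1)$. For large $k$, the maximum of $M-2$ noise coordinates is below $1-\zeta$ with probability at most $\exp(-M^\zeta)$. Outside this event, a given wrong message $w$ can be output only if $y_w\ge\max\{y_W,1-\zeta\}+\theta$. This region is the set in (6) translated by $(-\zeta,-\zeta)$. A union bound over $w$, followed by $\zeta\to0$, gives the exponent $m'+2r\theta\ge u$.

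*Failure of (T2).* This can occur only if $\theta>0$, in which case $y'=y_W-\theta$ has mean $\rho(d)$. Failure requires $y_w>y'$ for some $w\ne W$. So either $y'\le1$, or $y_w\ge\max\{y',1\}$ for some $w\neq W$. The first event has probability at most $M^{-(\rho(d)-1)^2}\le M^{-d}$. The second has probability at most $M^{-d}$, by a union bound and (6) with $(r,\theta)$ replaced by $(\rho(d),0)$. ∎

**Theorem 3 (Asymptotic achievability bound).** *For all $\alpha\in(0,1)$ and $S,d,f,u>0$, every $A>\bar A(\max\{r_0,r_S\})$ is achievable by this scheme.*

*Proof.* By continuity of $\bar A$, choose $r>\max\{r_0,r_S\}$ and $\eta>0$ with $(1+\eta)\bar A(r)<A$. Choose $\vartheta_0>1$ such that $S'=\vartheta_0S$ satisfies $\ln(1+2S'r^2)>2S'$.

Let $\bar{\mathbf x}$ have the law of the message vector in (5), and write $t=1/\tau$. Conditioning on activity and applying Jensen's inequality to the likelihood ratios of the wrong messages gives

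$$
H(\bar{\mathbf x}\mid\bar{\mathbf x}+\sqrt\tau\,\mathbf z)\le\ln2+\alpha\,\mathbb E\ln(1+Me^{-\xi})\le\alpha\Lambda(1-tr^2)^++O(\sqrt\Lambda).
$$

Here $\xi$ is Gaussian with mean $(1+\eta)tr^2\Lambda$ and variance twice its mean. For $\nu=\vartheta\mu\le S'/(\alpha\Lambda)$, it follows that

$$
\frac{\mathcal F_\nu(\psi)-\mathcal F_\nu(0)}{\alpha\Lambda}\ge\frac{t-1-\ln t}{2S'}-(1-tr^2)^+-O(\Lambda^{-1/2}), \tag{7}
$$

uniformly in $t\in(0,1]$.

The minimum over $t$ of $t-1-\ln t-2S'(1-tr^2)$ is $\ln(1+2S'r^2)-2S'>0$. Also, $t-1-\ln t$ is bounded away from zero for $\tau\ge1+\eta/2$. Thus (7) is positive on this range for large $k$, and every minimizer has $\tau<1+\eta/2$. Lemma 1 with $\epsilon=\eta/2$ now gives $\tau_j\le1+\eta$.

The decision regions have boundaries of measure zero. By Lemma 1, as $L\to\infty$, the three ratios defining $p_{\rm MD},p_{\rm FA},p_{\rm AUE}$ converge in probability to

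$$
q_{\rm MD},\qquad\frac{(1-\alpha)q_{\rm FA}}{(1-\alpha)q_{\rm FA}+\alpha(1-q_{\rm MD})},\qquad q_{\rm AUE}.
$$

These satisfy (1) by Lemma 2.

A chi-squared tail bound shows that all $LM$ codewords meet the energy constraint with probability tending to one. Since the three ratios are bounded, we can fix realizations of the design and the added noise that meet the energy constraint and all three limits together. ∎

In case (a) of Theorem 1, we can take $r$ slightly larger than $\sqrt{A^*(S)}$. Then $p=0$, so Gaussian codebooks without a pilot are optimal.

## 4 Proof of Theorem 2

### 4.1 Preliminaries

Write $\mathbf c=\mathbf c_W$, and let $\mathbf B$ be a standard Brownian motion independent of $W$. Define

$$
\mathbf Y_t=t\,\mathbf c+\mathbf B_t,\qquad0\le t\le1 .
$$

For inference about $W$, observing this path up to time $t$ is equivalent to observing $\sqrt t\,\mathbf c+\mathbf z$. Let $\pi_t$ be the posterior distribution of $W$ at time $t$, and set

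$$
\hat{\mathbf c}_t=\sum_w\pi_t(w)\mathbf c_w,\qquad
\mathbf N_t=\mathbf Y_t-\int_0^t\hat{\mathbf c}_s\,\mathrm ds,\qquad
J_t=\frac1{2\Lambda}\int_0^t\|\mathbf c-\hat{\mathbf c}_s\|^2\,\mathrm ds .
$$

Note that $0\le J_t\le4A$. By the innovations theorem [20, Chapter 7], $\mathbf N$ is a standard Brownian motion in the filtration of $\mathbf Y$.

Every integrand below has norm $O(\sqrt\Lambda)$. Its stochastic integral against a Brownian motion, in a filtration to which it is adapted, has variance $O(\Lambda)$ whatever the dimension. Such an integral is therefore $o_P(\Lambda)$.

**Lemma 3 (Information and estimation error, cf. [15, 16]).** *For $t\in[0,1]$ and any fixed bounded function $\varphi$,*

$$
\ln\big(M\pi_t(W)\big)=\Lambda J_t+\int_0^t\langle\mathbf c-\hat{\mathbf c}_s,\mathrm d\mathbf B_s\rangle, \tag{8}
$$

$$
\int_0^t\varphi(s)\langle\mathbf c-\hat{\mathbf c}_s,\hat{\mathbf c}_s\rangle\,\mathrm ds=o_P(\Lambda). \tag{9}
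$$

*Consequently $J_t\le1+o_P(1)$, and the sequence is resolved at $T$ if and only if $J_T\to1$ in probability. In that case $AT\ge1$.*

*Proof.* Since $\pi_t(w)\propto\exp\langle\mathbf c_w,\mathbf Y_t\rangle$, Itô's formula gives

$$
\mathrm d\ln\pi_t(w)=\langle\mathbf c_w-\hat{\mathbf c}_t,\mathrm d\mathbf Y_t\rangle-\tfrac12\big(\|\mathbf c_w\|^2-\|\hat{\mathbf c}_t\|^2\big)\mathrm dt .
$$

Taking $w=W$ yields (8). The left side of (9) equals $\int\varphi\langle\hat{\mathbf c},\mathrm d\mathbf N\rangle-\int\varphi\langle\hat{\mathbf c},\mathrm d\mathbf B\rangle$, and both terms are $o_P(\Lambda)$.

The bound on $J_t$ follows from $\pi_t\le1$. Taking expectations in (8) gives

$$
\mathbb EJ_T=1-H(W\mid\sqrt T\mathbf c+\mathbf z)/\Lambda .
$$

As $J_T$ is bounded and at most $1+o_P(1)$, its mean tends to one if and only if it tends to one in probability. Finally, $\mathbb EJ_T\le AT$ because $\mathbb E\|\mathbf c-\hat{\mathbf c}_s\|^2\le2A\Lambda$. ∎

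**Lemma 4 (Change of measure).**

*(i) Let $\mathbf X$ be a Brownian motion under $\mathbb P$ in a filtration $(\mathcal G_t)$, and let $\mathbf v$ be bounded and progressively measurable. Define $\mathbb Q$ by*

$$
\ln\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\int_0^T\langle\mathbf v_t,\mathrm d\mathbf X_t\rangle+\frac12\int_0^T\|\mathbf v_t\|^2\,\mathrm dt .
$$

*Then $\mathbb Q=\mathbb P$ on $\mathcal G_0$. Under $\mathbb Q$, the process $\mathbf X_t+\int_0^t\mathbf v_s\,\mathrm ds$ is a Brownian motion on $[0,T]$ independent of $\mathcal G_0$.*

*(ii) Let $\mathbf z$ be independent of a $\sigma$-field $\mathcal G$, and let $\boldsymbol\xi$ be $\mathcal G$-measurable. Define $\mathbb Q$ by $\ln(\mathrm d\mathbb P/\mathrm d\mathbb Q)=\langle\boldsymbol\xi,\mathbf z\rangle+\frac12\|\boldsymbol\xi\|^2$. Then $\mathbb Q=\mathbb P$ on $\mathcal G$. Under $\mathbb Q$, the vector $\mathbf z+\boldsymbol\xi$ is standard Gaussian and independent of $\mathcal G$.*

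*(iii) Suppose that $\ln(\mathrm d\mathbb P/\mathrm d\mathbb Q)\le x\Lambda+o_P(\Lambda)$ on an event $\mathcal E$, with $o_P$ taken under $\mathbb P$. If $\mathbb Q(\mathcal E)\le M^{-x'+o(1)}$ for some $x'>x$, then $\mathbb P(\mathcal E)\to0$.*

*Proof.* Part (i) is Girsanov's theorem [20, Chapter 6], and (ii) is a shift of a Gaussian density. For (iii), use $\mathbb P(\mathcal E)\le M^{(x+x')/2}\,\mathbb Q(\mathcal E)+o(1)$. ∎

### 4.2 Proof of Part (a)

Fix $r\in(1,r_0)$ and $T=r^{-2}$, and suppose that the sequence is not resolved at $T$. We will construct two messages $W\ne W'$ and a channel output at which the decoder must return $W'$ to meet its total error bound. Its AUE bound will forbid it from doing so.

**A second message.** By Lemma 3, there is $\epsilon>0$ such that, along a subsequence,

$$
\mathbb P\big(\pi_T(W)\le M^{-\epsilon}\big)\ge\epsilon .
$$

Restrict all paths to $[0,T]$. Draw $W'$ from $\pi_T$, conditionally independently of $W$ given $\mathbf Y$. Then $(W',\mathbf Y)$ has the same law as $(W,\mathbf Y)$. Hence, with $\mathbf c'=\mathbf c_{W'}$, the process $\mathbf B'_t=\mathbf Y_t-t\mathbf c'$ is a Brownian motion independent of $W'$.

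Write $J=J_T$, let $J'$ be the same quantity for $W'$, and set

$$
K=\frac1{2\Lambda}\int_0^T\langle\mathbf c-\hat{\mathbf c}_t,\mathbf c'-\hat{\mathbf c}_t\rangle\,\mathrm dt .
$$

Since $\mathbf c-\mathbf c'$ does not depend on $t$,

$$
\frac{\|\mathbf c-\mathbf c'\|^2}{2\Lambda}=r^2(J+J'-2K). \tag{10}
$$

Let $\mathcal S=\{w:\pi_T(w)\le M^{-\epsilon}\}$, and let $\chi$ indicate that $W$ and $W'$ both lie in $\mathcal S$. Then $\mathbb E\chi\ge\epsilon^2$ by Jensen's inequality, and

$$
\mathbb E[\chi K\mid\mathbf Y]=\frac1{2\Lambda}\int_0^T\Big\|\sum_{w\in\mathcal S}\pi_T(w)(\mathbf c_w-\hat{\mathbf c}_t)\Big\|^2\mathrm dt\ge0 .
$$

Since $K\le4A$, it follows that $\mathbb P(\chi=1,K\ge-\eta)\ge\eta\epsilon^2/(4A+\eta)$ for every $\eta>0$. Also, $\mathbb P(W=W'\in\mathcal S)\le M^{-\epsilon}$. By Lemma 3, the event

$$
\mathcal E=\{W\ne W',\ K\ge-\eta,\ J\le1+\eta,\ J'\le1+\eta\}
$$

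therefore has probability bounded away from zero along the subsequence.

**Choice of parameters.** Recall that $m=\min\{d,u\}$, so $q_{\rm MD}+q_{\rm AUE}\le M^{-m+o(1)}$. There is $m'\in(0,m)$ such that

$$
\rho(m')\le r,\qquad u':=m'+2r\,(r-\rho(m'))<u .
$$

Indeed, if $r<\rho(m)$, take $\rho(m')=r$. Otherwise, take $m'$ slightly below $m$ and use (2) with $r<r_0$.

Define

$$
(a,b)=\begin{cases}\big(1,\ r-\sqrt{m'}\big),&m'\le1,\\ \big(\rho(m')/2,\ r-\rho(m')/2\big),&m'>1.\end{cases}
$$

In both cases $1\le a\le b$, and substitution gives

$$
(r-b)^2\Big(2-\frac1{a^2}\Big)=m',\qquad
b^2\Big(2-\frac1{a^2}\Big)+\frac{(r-a)^2}{a^2}=1+u'. \tag{11}
$$

**The channel output.** Let $\sigma=\sqrt{1-a^{-2}}$, and let $\mathbf z$ be independent of $(W,W',\mathbf Y)$. Set

$$
\mathbf v_t=-\frac{r-a}a(\mathbf c-\hat{\mathbf c}_t)+\frac{b-a}a(\mathbf c'-\hat{\mathbf c}_t),\qquad
\boldsymbol\xi=\frac{\sigma b}r(\mathbf c'-\mathbf c),
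$$

$$
\mathbf v'_t=-\frac{r-b}a(\mathbf c'-\hat{\mathbf c}_t),\qquad
\boldsymbol\xi'=\frac{\sigma(r-b)}r(\mathbf c-\mathbf c').
$$

The output has two representations:

$$
\tilde{\mathbf y}=\mathbf c+\frac ra\int_0^T(\mathrm d\mathbf B_t+\mathbf v_t\,\mathrm dt)+\sigma(\mathbf z+\boldsymbol\xi), \tag{12}
$$

$$
\tilde{\mathbf y}=\mathbf c'+\frac ra\int_0^T(\mathrm d\mathbf B'_t+\mathbf v'_t\,\mathrm dt)+\sigma(\mathbf z+\boldsymbol\xi'). \tag{13}
$$

They agree because

$$
\mathrm d\mathbf B_t-\mathrm d\mathbf B'_t+(\mathbf v_t-\mathbf v'_t)\,\mathrm dt=\frac ra(\mathbf c'-\mathbf c)\,\mathrm dt,\qquad
\boldsymbol\xi-\boldsymbol\xi'=\sigma(\mathbf c'-\mathbf c),
$$

and $(r/a)^2T+\sigma^2=1$.

**The decoder must return $W'$.** The drift $\mathbf v'$ is adapted to the filtration generated by $W'$ and $\mathbf Y$. Apply Lemma 4(i) to $(\mathbf B',\mathbf v')$, and then Lemma 4(ii) to $(\mathbf z,\boldsymbol\xi')$. By (13), under the resulting measure $\mathbb Q'$, the message $W'$ is uniform and $\tilde{\mathbf y}-\mathbf c'$ is independent standard Gaussian noise. Hence

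$$
\mathbb Q'\big(g(\tilde{\mathbf y})\ne W'\big)\le M^{-m+o(1)}.
$$

By (10) and (11), on $\mathcal E$,

$$
\frac1\Lambda\ln\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q'}
=(r-b)^2\Big[\frac{J'}{a^2}+\sigma^2(J+J'-2K)\Big]+o_P(1)\le m'+O(\eta)+o_P(1).
$$

For small $\eta$, Lemma 4(iii) gives

$$
\mathbb P\big(\mathcal E,\ g(\tilde{\mathbf y})\ne W'\big)\to0. \tag{14}
$$

**The decoder cannot return $W'$.** Let $\mathbb P_0$ be the law under which $W'$ is uniform and independent of $(W,\mathbf Y,\mathbf z)$. It is equivalent to $\mathbb P$, and (8) applied to $W'$ gives, under $\mathbb P$,

$$
\ln\frac{\mathrm d\mathbb P}{\mathrm d\mathbb P_0}=\ln\big(M\pi_T(W')\big)=\Lambda J'+o_P(\Lambda). \tag{15}
$$

Under $\mathbb P_0$, the process $\mathbf B$ is a Brownian motion independent of $(W,W')$. Starting from $\mathbb P_0$, apply Lemma 4(i) to $(\mathbf B,\mathbf v)$ and Lemma 4(ii) to $(\mathbf z,\boldsymbol\xi)$. By (12), under the resulting measure $\mathbb Q$, the variables $W$, $W'$ and $\tilde{\mathbf y}-\mathbf c$ are independent. The first two are uniform and the third is standard Gaussian, so

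$$
\mathbb Q\big(g(\tilde{\mathbf y})=W'\ne W\big)=q_{\rm AUE}/M\le M^{-1-u+o(1)}.
$$

We now evaluate the density under $\mathbb P$. For each value of $(W,W')$, the stochastic integrals are fixed functionals of $\mathbf Y$, so they have the same meaning under $\mathbb P$ and $\mathbb P_0$. We have $\int\langle\mathbf c-\hat{\mathbf c},\mathrm d\mathbf B\rangle=o_P(\Lambda)$. Since $\mathrm d\mathbf B=\mathrm d\mathbf B'+(\mathbf c'-\mathbf c)\,\mathrm dt$, we also have

$$
\int_0^T\langle\mathbf c'-\hat{\mathbf c}_t,\mathrm d\mathbf B_t\rangle=2\Lambda(J'-K)+o_P(\Lambda).
$$

Adding (15) to the two log-densities from Lemma 4 gives

$$
\begin{aligned}
\frac1\Lambda\ln\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}
&=J'+\frac{2(b-a)}a(J'-K)+\frac{(r-a)^2J+(b-a)^2J'-2(r-a)(b-a)K}{a^2}\\
&\qquad+\sigma^2b^2(J+J'-2K)+o_P(1)\\
&=\frac{b^2J'+(r-a)^2J-2r(b-a)K}{a^2}+\sigma^2b^2(J+J'-2K)+o_P(1).
\end{aligned}
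$$

The coefficient of $K$ is nonpositive because $b\ge a$. By (11), the right side is at most $1+u'+O(\eta)+o_P(1)$ on $\mathcal E$. For small $\eta$, Lemma 4(iii) gives

$$
\mathbb P\big(\mathcal E,\ g(\tilde{\mathbf y})=W'\big)\to0. \tag{16}
$$

Equations (14) and (16) imply $\mathbb P(\mathcal E)\to0$, a contradiction. The sequence is thus resolved at $r^{-2}$. Lemma 3 gives $A\ge r^2$, and we let $r\uparrow r_0$. ∎

### 4.3 Proof of Part (b)

We prove a more general bound, which will also locate the end of the vertical part.

**Lemma 5.** *Suppose that $q_{\rm MD}\le M^{-d+o(1)}$, that $q_{\rm FA}\le M^{-f+o(1)}$, and that the sequence is resolved at $T\le1$. Fix $\delta\in(0,T)$, and let $x\in[0,1]$ satisfy*

$$
\limsup_{k\to\infty}\mathbb P(|J_\delta-x|<\eta)>0\quad\text{for every }\eta>0. \tag{17}
$$

*For $h_1,h_2>0$ with $h_1^2\delta+h_2^2(T-\delta)=1$, define*

$$
U=xh_1^2+(1-x)h_2^2,\qquad V=x(h_1-1)^2+(1-x)(h_2-1)^2 .
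$$

*If $V<d$, then*

$$
A\ge U+\big(\sqrt f+\sqrt{d-V}\big)^2. \tag{18}
$$

A point $x$ satisfying (17) always exists, by compactness and Lemma 3. Taking $T=r^{-2}$ and $h_1=h_2=r$ proves Theorem 2(b).

*Proof of Lemma 5.* Suppose that (18) fails. Put $P=A-U$ and $\beta=\sqrt f/(\sqrt f+\sqrt{d-V})$, so that

$$
\beta^2P<f,\qquad(1-\beta)^2P<d-V. \tag{19}
$$

Let $h$ equal $h_1$ on $[0,\delta]$ and $h_2$ on $(\delta,T]$, and define

$$
\tilde{\mathbf y}=\int_0^Th(t)\big(\mathrm d\mathbf N_t+\beta h(t)\hat{\mathbf c}_t\,\mathrm dt\big).
$$

Apply Lemma 4(i) to $\mathbf N$ with drift $\beta h\hat{\mathbf c}$. Since $\int h^2\,\mathrm dt=1$, the vector $\tilde{\mathbf y}$ is standard Gaussian under the resulting measure $\mathbb Q$.

Let $\mathcal E=\{|J_\delta-x|<\eta,\ |J_T-1|<\eta\}$, so that $\limsup\mathbb P(\mathcal E)>0$. On $\mathcal E$,

$$
\int_0^Th^2\,\mathrm dJ_t=U+O(\eta),\qquad2\int_0^Th\,\mathrm dJ_t=U+1-V+O(\eta).
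$$

Now use $\|\hat{\mathbf c}\|^2=\|\mathbf c\|^2-\|\mathbf c-\hat{\mathbf c}\|^2-2\langle\mathbf c-\hat{\mathbf c},\hat{\mathbf c}\rangle$ and (9). On $\mathcal E$, they give

$$
\frac1{2\Lambda}\int_0^Th^2\|\hat{\mathbf c}_t\|^2\,\mathrm dt=P+O(\eta)+o_P(1),
$$

and hence

$$
\frac1\Lambda\ln\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\beta^2P+O(\eta)+o_P(1). \tag{20}
$$

Similarly, $\mathrm d\mathbf N=\mathrm d\mathbf B+(\mathbf c-\hat{\mathbf c})\,\mathrm dt$ and (9) show that, on $\mathcal E$,

$$
\begin{aligned}
\frac{\langle\mathbf c,\tilde{\mathbf y}\rangle}\Lambda
&=\frac1\Lambda\int_0^T\big(h\|\mathbf c-\hat{\mathbf c}_t\|^2+\beta h^2\|\hat{\mathbf c}_t\|^2\big)\mathrm dt+o_P(1)\\
&=U+1-V+2\beta P+O(\eta)+o_P(1).
\end{aligned}
$$

The likelihood ratio of an active user against a silent one is

$$
R(\mathbf y)=\frac1M\sum_w\exp\big(\langle\mathbf c_w,\mathbf y\rangle-A\Lambda\big).
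$$

Keep only the term $w=W$, and let $\lambda=(2\beta-1)P-V$. For a constant $C_0$ independent of $\eta$, the event

$$
\mathcal E'=\mathcal E\cap\{R(\tilde{\mathbf y})\ge M^{\lambda-C_0\eta}\}
$$

then has $\mathbb P(\mathcal E')=\mathbb P(\mathcal E)-o(1)$.

On the other hand, $q_{\rm MD}=\mathbb E[R(\mathbf z)\mathbf 1\{g(\mathbf z)=\emptyset\}]$. Splitting according to whether $g(\tilde{\mathbf y})=\emptyset$, and using Markov's inequality, we obtain

$$
\mathbb Q(\mathcal E')\le q_{\rm FA}+M^{-\lambda+C_0\eta}\,q_{\rm MD}\le M^{-\min\{f,\,d+\lambda\}+C_0\eta+o(1)}.
$$

By (19), $\min\{f,d+\lambda\}>\beta^2P$. For small $\eta$, equation (20) and Lemma 4(iii) give $\mathbb P(\mathcal E')\to0$, a contradiction. ∎

## 5 Proof of Theorem 1

The upper bound in (4) is Theorem 3. For the converse, let $A$ be achievable. For each $k$, choose one code with $L$ so large that the bounds in (1) hold for that code and $\alpha L\Lambda/n\to S$.

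### 5.1 Reduction to a Single User

Since $K_{\rm a},\widehat K_{\rm a}\le L$, we have $\mathbb EN_{\rm MD}\le Lp_{\rm MD}$, and likewise for the other two errors. By Markov's inequality, all but a fraction $3/\Lambda$ of the users have their three individual error probabilities at most $\Lambda$ times $p_{\rm MD}$, $p_{\rm FA}$ and $p_{\rm AUE}$, respectively. Call these users *good*.

Conditioning on a user's own activity multiplies its error probabilities by at most $1/\min\{\alpha,1-\alpha\}$. By Markov's inequality again, we can fix the activity and messages of all other users at the cost of a further factor of four. Adding their fixed signal to the input of the decoder turns it into a single-user decoder.

After padding to equal energies, any sequence of good users thus gives single-user codes with exponents $(d,f,u)$. Theorem 2(a) gives $A\ge r_0^2$. Parts (a) and (b) together, with $r\uparrow\min\{r_0,r_1\}$, give $A\ge F(\min\{r_0,r_1\})$. Hence $A\ge\bar A(r_0)$.

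### 5.2 Sum-Rate Bounds

Let $\mathcal A$ be the set of active users and $\mathbf w$ the list of their messages. We have $H(\mathbf w\mid\mathcal A)=\alpha L\Lambda$. Fano's inequality, applied to each user, gives $H(\mathbf w\mid\mathbf y,\mathcal A)=o(L\Lambda)$.

The codewords are independent given $\mathcal A$. The Gaussian maximum entropy bound and Jensen's inequality therefore give

$$
\alpha L\Lambda(1-o(1))\le I(\mathbf w;\mathbf y\mid\mathcal A)\le\frac n2\ln\Big(1+\frac{2A\alpha L\Lambda}n\Big).
$$

Thus $A\ge r_S^2$, which completes the proof of (4).

We also need a bound that discounts the energy spent on pilots. Fix $\delta\in(0,1)$, and let $\mathbf O$ consist of one independent observation $\sqrt\delta\,\mathbf c_\ell+\mathbf z_\ell$ of each active user's padded codeword. Let $x_\ell=\mathbb EJ_\delta$ for user $\ell$, and let $\bar x$ be the average of the $x_\ell$. By (8),

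$$
I(\mathbf w;\mathbf O\mid\mathcal A)=\alpha L\Lambda\bar x .
$$

The mean squared error $\mathbb E\|\mathbf c-\hat{\mathbf c}_t\|^2$ is nonincreasing in $t$, so at $t=\delta$ it is at most $2\Lambda x_\ell/\delta$. The codewords remain independent given $(\mathbf O,\mathcal A)$. Applying the maximum entropy bound to $I(\mathbf w;\mathbf y\mid\mathbf O,\mathcal A)$, and using the chain rule, we obtain

$$
2S(1-\bar x)\le\ln\Big(1+\frac{2S\bar x}\delta\Big)+o(1). \tag{21}
$$

### 5.3 The End of the Vertical Part

Suppose that $r_0<r_1$ and $r_S>r_0$. We show that $A^*(S)>F(r_0)$.

Put $T_0=r_0^{-2}$. Since $2S>\ln(1+2Sr_0^2)$, we can choose $\delta\in(0,T_0)$ and $x_0>\delta/T_0$, depending only on $S$ and $r_0$, such that

$$
2S(1-x_0)>\ln\Big(1+\frac{2Sx_0}\delta\Big).
$$

By (21), $\liminf\bar x\ge x_0$. Since $0\le x_\ell\le1$ and almost all users are good, some sequence of good users has $\liminf\mathbb EJ_\delta\ge x_0$. Any subsequential limit law of its $J_\delta$ is supported on $[0,1]$ and has mean at least $x_0$. Hence (17) holds for some $x\in[x_0,1]$.

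By Theorem 2(a), this sequence is resolved at every $T\in(T_0,1)$. Letting $T\downarrow T_0$ shows that (18) also holds with $T=T_0$. For small $\epsilon>0$, take

$$
h_1=r_0+\epsilon,\qquad h_2=\sqrt{\frac{1-\delta h_1^2}{T_0-\delta}}=r_0-\frac{\delta\epsilon}{T_0-\delta}+O(\epsilon^2).
$$

With

$$
\gamma=\frac{xT_0-\delta}{T_0-\delta}\ge\frac{x_0T_0-\delta}{T_0-\delta}>0,
$$

we have

$$
U=r_0^2+2r_0\gamma\epsilon+O(\epsilon^2),\qquad V=(r_0-1)^2+2(r_0-1)\gamma\epsilon+O(\epsilon^2).
$$

In particular $V<d$, and (18) becomes

$$
A\ge F(r_0)+F'(r_0)\gamma\epsilon+O(\epsilon^2).
$$

The remainder is uniform in $x\in[x_0,1]$ and does not depend on the code or on $A$. By (3), $F'(r_0)>0$. Fixing a small $\epsilon$ proves that $A^*(S)>F(r_0)$.

### 5.4 Comparison of the Bounds

The two sides of (4) coincide if $r_0\ge r_1$, if $r_S\le r_0$, or if $r_S^2\ge F(r_1)$. These cases give the equalities in parts (a) and (b). If $d\le u$, then $r_0\ge\rho(d)\ge1+\sqrt d>r_1$.

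In the remaining range, write $D=\max\{F(r_0),r_S^2\}$ for the lower bound. Since $F'\le2$, the upper bound is at most

$$
D+2(r_S-1)\le D+2(\sqrt D-1)\le\tfrac32D .
$$

The last step is equivalent to $(\sqrt D-2)^2\ge0$. ∎

## 6 Conclusion and Future Work

For independent user activity and large payloads, we found the minimum energy-per-bit for any positive exponents of missed detection, false alarm, and active user error. We also found the exact spectral efficiency at which interference begins to raise this minimum. When $r_0\ge r_1$, spatially coupled Gaussian codebooks with AMP decoding are optimal at every spectral efficiency. When $r_0<r_1$, they are strictly suboptimal on the vertical part of the curve, where a superimposed pilot attains the optimum.

The exact value of $A^*(S)$ remains open when $r_0<r_1$ and $r_0<r_S<\sqrt d+\sqrt{1+f}$. Codebooks confined to low-dimensional subspaces, such as the CDMA-type codebooks of [1], are natural candidates there, and the answer may depend on $\alpha$. Other open problems are a version of Theorem 2 that is numerically sharp at moderate payloads, and a scheme that attains these exponents with complexity polynomial in $k$.
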